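\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\boldsymbol X}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\dto}{\xrightarrow{\mathcal D}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Px}{P}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[A Short Proof for Ordinal Patterns]{A Short Proof of the Limit
Theorems for Ordinal Patterns in Long-Range Dependent Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Betken, Buchsteiner, Dehling, M\"unker, Schnurr and Woerner found Gaussian
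and Rosenblatt limits for functions of consecutive values of a long-range
dependent Gaussian process, and applied them to ordinal patterns. We give a
short, self-contained proof under the same assumptions. One Taylor expansion
of a Gaussian density reduces the partial sums to those of $X_i$ or $X_i^2-1$
and produces the constant in the limit. No Hermite series, spectral measures
or multiple Wiener--It\^o integrals are needed. We also correct a factor
$1/2$ in the Rosenblatt limit and recover the limit law of the zero-crossing
estimator of the Hurst parameter.
\end{abstract}
\maketitle

\section{Introduction}\noindent
An ordinal pattern records how a few consecutive observations are ordered.
The frequencies of such patterns underlie the permutation entropy of
\citet{BP}, and \citet{SK} use them to estimate the Hurst parameter $H$ of a
fractional Brownian motion. For time series with long-range dependent
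Gaussian increments, \citet{B} show that the frequency of a pattern has a
normal limit, whereas its Rao--Blackwellized version has a Rosenblatt limit if
$H>3/4$. Both statements come from their general theorems on the sums
\begin{equation}\label{eq:sum}
S_n(f):=\sum_{i=1}^n\bigl\{f(X_i,\ldots,X_{i+h-1})-\Ex f(X_1,\ldots,X_h)\bigr\},
\end{equation}
where $f$ has Hermite rank $1$ or $2$. The purpose of this note is to prove
these theorems by elementary means.

The proof of \citet{B} standardizes the vectors $(X_i,\ldots,X_{i+h-1})$ by a
Cholesky decomposition and applies Theorem~6 of \citet{A}. For rank $2$, it
then rewrites the leading term through sample autocovariances and invokes
their joint convergence. A complete proof of Arcones' theorem is given by
\citet{M}, by means of multiple Wiener--It\^o integrals for vector-valued
random spectral measures. That sums like \eqref{eq:sum} have multiples of
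Hermite processes as limits also follows from Theorem~3 and Remarks~6.3
and~6.4 of \citet{DM}; see \citet[Appendix~A]{BT}. This route, too, rests on
multiple Wiener--It\^o integrals. \citet{NS} treat multivariate Gaussian
series through Hermite expansions, and \citet{BMS} prove a reduction principle
for ordinal patterns of linear processes.

Our argument starts from the fact that all covariances between two distant
windows are asymptotically equal. To leading order, the windows therefore
interact through a single linear form $s$. Expanding their joint density, we
find that the autocovariance of a function of rank at least $m$ is governed by
one number, its covariance with $s^m$. Subtracting a multiple of the Hermite
polynomial $H_m(X_i)$ makes this number zero, and the difference is then
negligible. This is Lemma~\ref{lem:cov} together with
Proposition~\ref{prop:red}. They replace Arcones' theorem, the matrix
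calculations and the joint limit theorem for autocovariances.

Several ingredients are classical. Reduction to one Hermite polynomial by a
variance estimate is the strategy of \citet{T}, who treats $h=1$. Lemma~1 of
\citet{A} gives an upper bound of the same order as our Lemma~\ref{lem:cov}.
Expansions of Gaussian densities in the correlations go back to Mehler's
formula and its extension by \citet{Ki}. The limit law of $\sum(X_i^2-1)$ is
due to \citet{R} and \citet{T}; we include a standard eigenvalue proof so that
no limit theorem for dependent variables has to be quoted. Our contribution is
the direct proof of the reduction for windows, with its explicit constant.

Section~2 fixes the notation. The results on ordinal patterns are stated in
Section~3 and applied to the Hurst parameter in Section~4. Section~5 contains
the general theorems and their proofs, and can be read directly after
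Section~2.

\section{Mathematical Framework}\noindent
Throughout, $(X_j)_{j\ge1}$ is a stationary Gaussian process with mean $0$,
variance $1$ and autocovariances
\[
r(k)=r(-k)=L(k)k^{-D},\qquad k\ge1,
\]
where $0<D<1$ and $L$ is slowly varying at infinity. In particular, $r(k)>0$
for large $k$. We fix $h\ge1$, put $\X_i:=(X_i,\ldots,X_{i+h-1})^t$, and write
$\Sigma$ for the covariance matrix and $\mu=\N(0,\Sigma)$ for the law of
$\X_1$.

The matrix $\Sigma$ is invertible. Otherwise, by stationarity, the process
would satisfy a linear recursion, and every $X_k$ would lie in the span of
$X_1,\ldots,X_h$. In this finite-dimensional space, $\Ex X_kX_j\to0$ for all
$j\le h$ would force $\Ex X_k^2\to0$.

A function $f\in L^2(\mu)$ has \emph{Hermite rank at least $m$} if
$f-\int f\,d\mu$ is orthogonal in $L^2(\mu)$ to all polynomials of degree less
than $m$. This agrees with the definition by multivariate Hermite polynomials,
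since those of degree less than $m$ span the same space. We only use the
univariate Hermite polynomials $H_m$, such as $H_1(t)=t$ and $H_2(t)=t^2-1$.
They satisfy
\begin{equation}\label{eq:herm}
\Ex H_m(X_1)X_1^j=0\quad(0\le j<m),\qquad \Ex H_m(X_1)X_1^m=m!.
\end{equation}
With $\one:=(1,\ldots,1)^t$, define
\[
s(x):=\one^t\Sigma^{-1}x,\qquad a_m(f):=\Cov\bigl(f(\X_1),s(\X_1)^m\bigr).
\]
The constants used by \citet{B} are $a_1$ and $a_2$. Indeed, let
$\tilde f:=f(\X_1)-\Ex f(\X_1)$ and, as in that paper,
\[
(\alpha_j):=\Sigma^{-1}\Ex(\tilde f\X_1),\qquad
(\alpha_{j,k}):=\Sigma^{-1}\Ex(\tilde f\X_1\X_1^t)\Sigma^{-1}.
\]
Multiplying by $\one$ gives
\[
a_1(f)=\sum_{j=1}^h\alpha_j,\qquad a_2(f)=\sum_{j,k=1}^h\alpha_{j,k}.
\]

We need three standard facts on regular variation
\citep[Section~1.5]{BGT}. First, $r(k_n)/r(n)\to u^{-D}$ whenever
$k_n/n\to u\in(0,\infty)$. Second, $n^{D'}r(n)\to\infty$ for every $D'>D$.
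Third, for every $D'>D$ there is a $k_0\ge1$ such that
$r(k)/r(n)\le2(n/k)^{D'}$ for $k_0\le k\le n$ (Potter's bound). On $(0,1]^2$,
consider the kernels
\[
\kappa_n(u,v):=\frac{r(\lceil nu\rceil-\lceil nv\rceil)}{r(n)},\qquad
\kappa(u,v):=|u-v|^{-D}.
\]
By the first fact, $\kappa_n\to\kappa$ off the diagonal. By the other two and
$|r|\le1$, there is a constant $K$ with $|r(k)|/r(n)\le K(n/(k+1))^{D'}$ for
all large $n$ and $0\le k<n$. Since
$n|u-v|\le|\lceil nu\rceil-\lceil nv\rceil|+1$, it follows that
$|\kappa_n(u,v)|\le K|u-v|^{-D'}$. Choosing $D'<1/m$, we get by dominated
convergence
\begin{equation}\label{eq:kernel}
\kappa_n\to\kappa\quad\text{in }L^m((0,1]^2)\qquad\text{if }mD<1.
\end{equation}

Let $D<1/2$. The integral operator $\K$ on $L^2(0,1)$ with kernel $\kappa$ is
then self-adjoint and Hilbert--Schmidt. With its eigenvalues $\lambda_j$ and
independent standard normal variables $\eta_j$, put
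\[
R_D:=\sum_{j\ge1}\lambda_j(\eta_j^2-1),\qquad
\Var R_D=2\|\kappa\|_2^2=\frac{2}{(1-2D)(1-D)}.
\]
The law of $R_D/\sqrt{\Var R_D}$ is the standard \emph{Rosenblatt
distribution}; see \citet[Theorem~3.2]{VT}.

\section{Ordinal Patterns}\noindent
Let $(\xi_t)_{t\ge0}$ be a process with increments $\xi_t-\xi_{t-1}=X_t$. The
ordinal pattern $\Pi(x_0,\ldots,x_h)$ is the permutation
$\tau=(\tau_0,\ldots,\tau_h)$ of $\{0,\ldots,h\}$ with
$x_{\tau_0}\ge\cdots\ge x_{\tau_h}$. Ties may be broken by any fixed rule;
they have probability zero because $\Sigma$ is invertible. The pattern of
$(\xi_{i-1},\ldots,\xi_{i+h-1})$ is $\tau$ exactly if $\X_i$ belongs to
\[
A_\tau:=\{x\in\R^h:\Pi(0,x_1,x_1+x_2,\ldots,x_1+\cdots+x_h)=\tau\}.
\]
The quantity to be estimated is $p(\tau):=\mu(A_\tau)$.

\subsection{Limit distribution of the relative frequency}
The first estimator is
$\hat q_n(\tau):=n^{-1}\sum_{i=1}^n1_{A_\tau}(\X_i)$.

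\begin{theorem}[{\citealp[Theorem~3.5]{B}}]\label{th:q}
For $0<D<1$ and $c_D:=\frac2{(1-D)(2-D)}$,
\[
n^{D/2}L^{-1/2}(n)\bigl(\hat q_n(\tau)-p(\tau)\bigr)\dto
\N\bigl(0,c_D\,a_1(1_{A_\tau})^2\bigr).
\]
\end{theorem}

This is Theorem~\ref{th:one} below, applied to $f=1_{A_\tau}$.

\subsection{Limit distribution of the Rao--Blackwellized estimator}
Let $\bar\tau$ be the orbit of $\tau$ under the space reversal
$\tau\mapsto(\tau_h,\ldots,\tau_0)$ and the time reversal
$\tau\mapsto(h-\tau_0,\ldots,h-\tau_h)$. The estimator of \citet{SK} is
\[
\hat p_n(\tau):=\frac1n\sum_{i=1}^nf_\tau(\X_i),\qquad
f_\tau:=\frac1{\#\bar\tau}\sum_{\sigma\in\bar\tau}1_{A_\sigma}.
\]
Up to null sets, the two reversals act on the sets $A_\sigma$ by the maps
$x\mapsto-x$ and $x\mapsto-(x_h,\ldots,x_1)^t$. Both maps preserve $\mu$ and
change $s$ into $-s$, because $\Sigma$ is a symmetric Toeplitz matrix. Hence
$\int f_\tau\,d\mu=p(\tau)$ and $a_2(f_\tau)=a_2(1_{A_\tau})$. Moreover,
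$f_\tau$ is even almost everywhere, so it has Hermite rank at least $2$.
Theorem~\ref{th:two} below therefore gives the main result on ordinal
patterns.

\begin{theorem}[{\citealp[Theorem~3.10]{B}}]\label{th:p}
For $0<D<1/2$,
\[
n^{D}L^{-1}(n)\bigl(\hat p_n(\tau)-p(\tau)\bigr)\dto
\tfrac12\,a_2(f_\tau)\,R_D .
\]
\end{theorem}

The normalization is compared with that of \citet{B} in
Remark~\ref{rem:const}. The exact Hermite ranks of $1_{A_\tau}$ and $f_\tau$
are not needed for either theorem.

\begin{example}[The case $h=2$]\label{ex}
Write $r(1)=\cos2\beta$ with $0<\beta<\pi/2$. If $(\rho,\theta)$ are the polar
coordinates of a standard normal vector in the plane, then $(X_1,X_2)$ has the
law of $(\rho\sin(\theta-\beta),\rho\sin(\theta+\beta))$. In these
coordinates,
\[
s(\X_1)=\frac{X_1+X_2}{1+r(1)}=\frac{\rho\sin\theta}{\cos\beta},
\]
and each $A_\tau$ is a sector $\{\theta\in I\}$. From
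$\Ex\rho=\sqrt{\pi/2}$ and $\Ex\rho^2=2$ we obtain
\[
a_1(1_{A_\tau})=\frac{1}{2\sqrt{2\pi}\cos\beta}\int_I\sin\theta\,d\theta,
\qquad
a_2(f_\tau)=-\frac1{2\pi\cos^2\beta}\int_I\cos2\theta\,d\theta .
\]
For $\tau=(2,1,0)$ we have $I=[\beta,\pi-\beta]$, so $a_1=1/\sqrt{2\pi}$ and
$a_2=\tan\beta/\pi$. For $\tau=(2,0,1)$ we have $I=[0,\beta]$, so
\[
p(\tau)=\frac{\beta}{2\pi},\qquad
a_1=\frac1{2\sqrt{2\pi}}\Bigl(\frac1{\cos\beta}-1\Bigr),\qquad
a_2=-\frac{\tan\beta}{2\pi}.
\]
These values agree with Examples~3.7 and~3.13 of \citet{B}.
\end{example}

\begin{remark}
We have $\Cov(s(\X_1),X_j)=1$ for $1\le j\le h$, so $s(\X_1)$ is independent
of the vector of differences $X_{j+1}-X_j$, $j<h$. If $f$ depends only on
these differences, then $a_m(f)=0$ for all $m$. This gives the degenerate
limit found by \citet[Remark~3.14]{B} for patterns of the stationary process
$(X_j)$ itself.
\end{remark}

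\section{Estimation of the Hurst parameter}\noindent
Let $(\xi_t)$ be a standard fractional Brownian motion with $3/4<H<1$. Then
$D=2-2H$, $L(n)\to H(2H-1)$ and $r(1)=2^{2H-1}-1$. The zero-crossing estimator
studied by \citet{SK} is $\hat H_n:=\psi(\hat c_n)$, where
\[
\hat c_n:=4\hat p_n((2,0,1)),\qquad
\psi(x):=\max\{0,1+\log_2\cos(\pi x/2)\}.
\]

\begin{theorem}[{\citealp[Theorem~4.1]{B}}]\label{th:hurst}
For $3/4<H<1$,
\[
n^{2-2H}(\hat H_n-H)\dto
\frac{H(2H-1)(2^{2-2H}-1)}{2\log2}\,R_{2-2H}.
\]
\end{theorem}

\begin{proof}
In Example~\ref{ex} we now have $\cos\beta=2^{H-1}$. Put $c:=2\beta/\pi$, so
that $\psi(c)=H$ and $\psi'(c)=-\pi\tan\beta/(2\log2)$. By
Theorem~\ref{th:p}, $(\hat c_n-c)/r(n)\dto-\pi^{-1}\tan\beta\,R_D$. The delta
method gives $(\hat H_n-H)/r(n)\dto\tan^2\beta\,R_D/(2\log2)$, and
$\tan^2\beta=2^{2-2H}-1$.
\end{proof}

\section{Proofs}\noindent
We begin with the autocovariance of a function of the windows.

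\begin{lemma}\label{lem:cov}
Let $m\ge1$, and let $g\in L^2(\mu)$ be orthogonal to all polynomials of
degree less than $m$. Then
\[
\lim_{k\to\infty}\frac{\Ex g(\X_1)g(\X_{1+k})}{r(k)^m}=\frac{a_m(g)^2}{m!}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma_k$ be the covariance matrix of the pair $(\X_1,\X_{1+k})$, and let
$\Gamma$ be that of $\mu\otimes\mu$. Since $r(k+j)/r(k)\to1$ for every fixed
$j$,
\[
\frac{\Gamma_k-\Gamma}{r(k)}\longrightarrow
\begin{pmatrix}0&\one\one^t\\ \one\one^t&0\end{pmatrix}.
\]
In particular, $\Gamma_k\to\Gamma$. For large $k$, the pair thus has the
density $d_ke^{Q_k}$ with respect to $\mu\otimes\mu$, where
$d_k=(\det\Gamma/\det\Gamma_k)^{1/2}\to1$ and, for $z=(x,y)\in\R^{2h}$,
\[
Q_k(z)=\tfrac12z^t(\Gamma^{-1}-\Gamma_k^{-1})z
=\tfrac12z^t\Gamma^{-1}(\Gamma_k-\Gamma)\Gamma_k^{-1}z .
\]
It follows that, for some constant $K$ and all large $k$,
\begin{equation}\label{eq:Q}
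Q_k(z)/r(k)\to s(x)s(y),\qquad |Q_k(z)|\le Kr(k)|z|^2 .
\end{equation}

The polynomial $T_k:=\sum_{j<m}Q_k^j/j!$ has degree at most $2m-2$. Each of
its monomials therefore has degree less than $m$ in $x$ or in $y$, and is
orthogonal to $g(x)g(y)$ under $\mu\otimes\mu$. So we may subtract $T_k$:
\[
\frac{\Ex g(\X_1)g(\X_{1+k})}{r(k)^m}
=d_k\iint g(x)g(y)\,\frac{e^{Q_k(z)}-T_k(z)}{r(k)^m}\,\mu(dx)\mu(dy).
\]
By \eqref{eq:Q}, the fraction under the integral tends to $s(x)^ms(y)^m/m!$.
Fix $\varepsilon>0$ so small that $|z|^{2m}e^{\varepsilon|z|^2}$ lies in
$L^2(\mu\otimes\mu)$. Since $|e^t-\sum_{j<m}t^j/j!|\le|t|^me^{|t|}$, the
fraction is bounded in modulus by $K^m|z|^{2m}e^{\varepsilon|z|^2}$ as soon as
$Kr(k)\le\varepsilon$. As $g(x)g(y)$ also lies in $L^2(\mu\otimes\mu)$,
dominated convergence applies. The limit is $(\int gs^m\,d\mu)^2/m!$, which
equals $a_m(g)^2/m!$ because $g$ is centered.
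\end{proof}

The lemma is now applied to a function with $a_m(g)=0$.

\begin{proposition}\label{prop:red}
Let $mD<1$, and let $f\in L^2(\mu)$ have Hermite rank at least $m$. Then
\[
\Ex\Bigl(S_n(f)-\frac{a_m(f)}{m!}\sum_{i=1}^nH_m(X_i)\Bigr)^2
=o\bigl(n^2r(n)^m\bigr).
\]
\end{proposition}

\begin{proof}
Write $\X_1=X_1v+V$, where $v$ is the first column of $\Sigma$. Then $V$ is
independent of $X_1$, and $s(\X_1)=X_1+s(V)$ because $s(v)=1$. Conditioning on
$V$ and using \eqref{eq:herm}, we see that $H_m(X_1)$ is orthogonal to all
polynomials in $\X_1$ of degree less than $m$, and that
$\Ex H_m(X_1)s(\X_1)^m=m!$. Hence
\[
g(x):=f(x)-\int f\,d\mu-\frac{a_m(f)}{m!}H_m(x_1)
\]
satisfies the assumption of Lemma~\ref{lem:cov}, and $a_m(g)=0$.

Given $\varepsilon>0$, the lemma provides a $k_1$ such that
$|\Ex g(\X_i)g(\X_j)|\le\varepsilon|r(i-j)|^m$ for $|i-j|\ge k_1$. Bounding
the remaining covariances by $\int g^2\,d\mu$, we find
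\[
\frac{\Ex\bigl(\sum_{i=1}^ng(\X_i)\bigr)^2}{n^2r(n)^m}
\le\frac{2k_1\int g^2\,d\mu}{n\,r(n)^m}+\varepsilon\|\kappa_n\|_m^m .
\]
The right-hand side tends to $\varepsilon\|\kappa\|_m^m$, by $mD<1$ and
\eqref{eq:kernel}. Let $\varepsilon\to0$.
\end{proof}

\begin{remark}
The density of $\X_1+t\one$ with respect to $\mu$ is proportional to
$e^{ts(x)}$. For $f$ of rank at least $m$, the number $a_m(f)$ is therefore
the $m$-th derivative of $t\mapsto\Ex f(\X_1+t\one)$ at $0$. It is the
analogue for windows of the coefficient defining the power rank of \citet{HH}.
\end{remark}

\subsection{Limit theorem for Hermite rank 1}

\begin{theorem}[{\citealp[Theorem~5.6]{B}}]\label{th:one}
For $0<D<1$ and every $f\in L^2(\mu)$,
\[
n^{D/2-1}L^{-1/2}(n)\,S_n(f)\dto
\N\Bigl(0,c_D\Bigl(\sum_{j=1}^h\alpha_j\Bigr)^2\Bigr).
\]
\end{theorem}

\begin{proof}
The normalizing factor is $1/(n\sqrt{r(n)})$. By
Proposition~\ref{prop:red} with $m=1$, we may replace $S_n(f)$ by
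$a_1(f)\sum_{i=1}^nX_i$. The variable $\sum_{i=1}^nX_i/(n\sqrt{r(n)})$ is
centered normal with variance $\iint\kappa_n$, and this tends to
$\iint\kappa=c_D$ by \eqref{eq:kernel}.
\end{proof}

\subsection{Limit theorem for Hermite rank 2}

\begin{theorem}[{\citealp[Theorem~5.9]{B}}]\label{th:two}
For $0<D<1/2$ and every $f\in L^2(\mu)$ of Hermite rank at least $2$,
\[
n^{D-1}L^{-1}(n)\,S_n(f)\dto\frac12\Bigl(\sum_{j,k=1}^h\alpha_{j,k}\Bigr)R_D .
\]
\end{theorem}

\begin{proof}
The normalizing factor is $1/(nr(n))$. By Proposition~\ref{prop:red} with
$m=2$, it is enough to prove Rosenblatt's limit
\[
W_n:=\frac1{nr(n)}\sum_{i=1}^n(X_i^2-1)\dto R_D .
\]
Let $\lambda_{n,1}\ge\cdots\ge\lambda_{n,n}\ge0$ be the eigenvalues of the
covariance matrix $M_n$ of $(X_1,\ldots,X_n)/\sqrt{nr(n)}$, and put
$\lambda_{n,j}=0$ for $j>n$. Diagonalizing $M_n$ shows that $W_n$ has the law
of $W_n':=\sum_j\lambda_{n,j}(\eta_j^2-1)$.

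The integral operator $\K_n$ with kernel $\kappa_n$ acts as $M_n$ on the
functions that are constant on each interval $((i-1)/n,i/n]$, and it vanishes
on their orthogonal complement. So it is positive semidefinite with
eigenvalues $\lambda_{n,j}$. By \eqref{eq:kernel}, $\K_n\to\K$ in
Hilbert--Schmidt norm. Thus $\K$ is positive semidefinite as well, and we list
its eigenvalues in decreasing order. The min--max principle and the formula
for the Hilbert--Schmidt norm give
\[
|\lambda_{n,j}-\lambda_j|\le\|\kappa_n-\kappa\|_2\to0,\qquad
\sum_j\lambda_{n,j}^2=\|\kappa_n\|_2^2\to\|\kappa\|_2^2=\sum_j\lambda_j^2 .
\]
In $\ell^2$, convergence of the coordinates and of the norms implies strong
convergence. Hence
$\Ex(W_n'-R_D)^2=2\sum_j(\lambda_{n,j}-\lambda_j)^2\to0$.
\end{proof}

\begin{remark}\label{rem:const}
\citet{B} multiply the left-hand side in Theorem~\ref{th:two} by
$(2C_2)^{-1/2}$, where $C_2=((1-2D)(2-D))^{-1}$, and state the limit as
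$Z\sum_{j,k}\alpha_{j,k}$ with a Rosenblatt variable $Z=Z_{2,1-D/2}(1)$. This
is exactly Theorem~\ref{th:two} if $Z$ is scaled as
$\frac12(2C_2)^{-1/2}R_D$. In their proof, however, $Z$ is the limit of
$(2C_2)^{-1/2}W_n$, that is, $Z=(2C_2)^{-1/2}R_D$. With this scaling, a factor
$1/2$ has to be inserted in their Theorems~3.10 and~5.9. The case $h=1$,
$f(x)=x^2-1$, where $\alpha_{1,1}=2$, shows that the factor is necessary. With
the same scaling, their Theorem~4.1 is correct as printed and coincides with
Theorem~\ref{th:hurst}.
\end{remark}

\end{document}
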